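# Minimax Optimal Algorithm Configuration by Racing Neighbors on Shared Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much local structure can save in algorithm configuration (AC). Suppose that a proportion $\tilde\alpha$ of a $d$-dimensional configuration space is $\epsilon/2$-optimal and that $k$ configurations can run in parallel. The recent guarantee for LoRe-AC-Band assumes probabilistically Lipschitz-continuous costs. In the worst case it still requires order $\ln(1/\delta)/(k\tilde\alpha\epsilon^2)$ runs to find an $\epsilon$-optimal configuration with probability $1-\delta$. We prove that, for i.i.d. problem instances and $d\ge3$, the minimax budget under this continuity assumption is

$$\Theta\left(\frac{\ln(1/\delta)}{\epsilon^2}\left(1+\frac{1}{k\,\tilde\alpha^{\,1-2/d}}\right)\right).$$

Our algorithm uses only $O(\epsilon^{-2}\ln(1/\delta))$ distinct instances, which is also optimal. The budget bound extends, with a different exponent, to costs with jumps, and up to logarithmic factors to costs that depend on the competitors. No such gain is possible if only the expected cost is continuous, or if configurations never share instances.

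## 1 Introduction

The performance of a solver often depends on its parameters as much as on its design, and algorithm configuration automates their choice for a distribution of problem instances (Schede et al., 2022). Each observation requires running the solver, so the number of runs is a basic measure of a configurator.

For infinite spaces, configurators with guarantees usually draw about $\ln(1/\delta)/\tilde\alpha$ configurations, so that a good one is likely to be among them. In the worst case they then spend about $\epsilon^{-2}$ evaluations on each. Anonymous (2027) proposed to do better by exploiting local structure and reusing observations. The sufficient budget of their method LoRe-AC-Band nevertheless contains the full product of these two factors.

In this work, we show that this product can be avoided. Among $1/\tilde\alpha$ evenly spread configurations, neighbors lie at distance about $\tilde\alpha^{1/d}$. On a common instance, their cost difference therefore has variance about $\tilde\alpha^{2/d}$. In a tournament whose early rounds match neighbors, almost all matches are cheap. We call this principle NeSI (**NE**ighbors on **S**hared **I**nstances). It gives an algorithm that is minimax optimal up to constants (Theorem 3), an algorithm for general set-dependent costs (Theorem 4), and a polynomial saving in $1/\tilde\alpha$ in both cases. Theorems 5 and 6 give the lower bounds.

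## 2 Algorithm Configuration

**Problem formulation.** The configuration space is $\Theta=[0,1]^d$, with the uniform measure and the maximum norm $\|\cdot\|$. Categorical parameters are treated after Theorem 3. Instances, including any random seed, are drawn independently from an unknown distribution $\mathcal P$.

A *run* executes a group $Q$ of between 2 and $k$ configurations on one instance, which may be new or previously used. It reveals $c_Q(i,\theta)$ for every $\theta\in Q$. Larger values are better, so $c$ may be a negated runtime. The budget $B$ is a hard limit on the number of runs. Our statistic is the arithmetic mean, whose limit we **assume** to exist:

$$(A1):\quad S_{\theta|Q}=\mathbb E_{i\sim\mathcal P}[c_Q(i,\theta)]\ \text{ is finite for all } Q \text{ and }\theta\in Q.$$

The *gap* of $\theta$ in $Q$ is $\max_{y\in Q}S_{y|Q}-S_{\theta|Q}$. A configuration is **$\epsilon$-optimal** if its gap is at most $\epsilon$ in every group containing it. The **goal** is to return such a configuration with probability at least $1-\delta$, where $\delta\le1/8$ throughout. As in Theorem 7 of Anonymous (2027), we assume

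$$(A2):\quad\text{the proportion of $\epsilon/2$-optimal configurations is at least }\tilde\alpha.$$

**Set-independent costs.** In classical AC, $c_Q(i,\theta)=c(i,\theta)$. Writing $f(\theta)=\mathbb E[c(i,\theta)]$, a configuration is then $\epsilon$-optimal exactly when $f(\theta)\ge\sup f-\epsilon$.

**Set-dependent costs.** A group *exposes* $\theta$ if the gap of $\theta$ in it exceeds $\epsilon$. A random group for $\theta$ consists of $\theta$ and $k-1$ independent uniform configurations. In the set-dependent case only, we use the assumption of Brandt et al. (2023), with $\psi:\mathbb N\to[0,1]$ strictly decreasing:

$$(A3):\quad\text{if $\theta$ is not $\epsilon$-optimal, $M$ independent random groups all fail to expose it with probability at most }\psi(M).$$

By independence, one random group exposes such a $\theta$ with probability at least $\eta:=1-\inf_M\psi(M)^{1/M}$. This is positive because $\psi(2)<1$.

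## 3 Related Work

Configurators with guarantees include ImpatientCapsAndRuns (Weisz et al., 2020) and utilitarian methods (Graham et al., 2026). They have different objectives and measure CPU time. We count runs, as do Combinatorial Successive Elimination (CSE; Brandt et al., 2022) and AC-Band (Brandt et al., 2023).

**LoRe-AC-Band.** Theorem 7 of Anonymous (2027) gives a sufficient budget of the form $(n_0/k)\,m$ times a factor counting rounds. Here $n_0$ is of order at least $\ln(1/\delta)/\tilde\alpha$, and $m$ is the number of runs needed to resolve the larger of $\epsilon$ and the relevant gaps. For means of noisy costs, $m$ is of order at least $\epsilon^{-2}$ in the worst case. The success probability is also capped by a term involving $\psi$. This is the theorem that we improve.

**Bandits with infinitely many arms.** Without structure, order $\ln(1/\delta)/(\tilde\alpha\epsilon^2)$ evaluations are necessary (Aziz et al., 2018). For a hard budget, Gong & Sellke (2023) show that approaching a top quantile costs order $\ln(1/\delta)(\ln\ln(1/\delta))^2$ as $\delta\to0$. Methods for Lipschitz bandits and noisy optimization adapt to benign landscapes (Kleinberg et al., 2008; Bartlett et al., 2019; Potfer & Perchet, 2026; Zhao, 2026). They use independent evaluations, so Theorem 6 limits their worst case.

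**Shared instances.** Common random numbers are classical (Glasserman & Yao, 1992). They underlie racing (Birattari et al., 2002), two-point convex optimization (Duchi et al., 2015), and covariance-adaptive identification among finitely many arms (Saad et al., 2023).

The closest technique is multilevel Monte Carlo for parametric integrals (Heinrich & Sindambiwe, 1999; Heinrich, 2001). For smoothness one and $d>2$, it approximates all of $f$ with about $\epsilon^{-d}$ evaluations. Up to logarithms, this is the endpoint $\tilde\alpha\asymp\epsilon^d$ of our bound. Our exponent comes from the same decay of variance with distance, and Section 5 uses that telescoping estimator. Knockout tournaments with round-dependent effort go back to Feige et al. (1994) and Falahatgar et al. (2017). To our knowledge, the joint minimax rate in $\tilde\alpha,\epsilon,\delta,k$ and its extension to set-dependent costs are new.

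## 4 NeSI-CSE

Bisect $\Theta$ repeatedly, cycling through the coordinates. At depth $j$ there are $2^j$ *cells*, each of volume $2^{-j}$ and diameter $2^{-\lfloor j/d\rfloor}$. Algorithm 1 uses this tree as a tournament bracket.

> **Algorithm 1: NeSI-CSE**
>
> **Input:** $\tilde\alpha$, $\delta$, $k$, batch sizes $t_j$.
>
> **Initialization:** $g=\lceil8\ln(2/\delta)\rceil$, $H=\lceil\log_2(g/\tilde\alpha)\rceil$, $b_j=\lceil g\min\{1,2^{-j}/\tilde\alpha\}\rceil$. In each depth-$H$ cell, independently draw a uniform configuration as its *champion*.
>
> **For** $j=H-1,\dots,0$:
> 1. Draw $g$ batches of $t_j$ new instances.
> 2. In each depth-$j$ cell, the champions of its two halves form a *match*. Each match picks $b_j$ batches, independently and uniformly with replacement.
> 3. For each batch, pack the matches that picked it into groups of at most $\lfloor k/2\rfloor$ matches. Run these groups on the batch.
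> 4. Each pick votes for the contestant with the larger batch mean. The majority winner becomes the champion of the cell.
>
> **Return** the champion of $\Theta$.

Ties are broken by a fixed rule. If $t_j=0$, the first contestant advances without any run.

Deep matches receive few votes, because many good configurations are still present and we can afford to lose some. However, matches on the same instances may fail together. The random choice of batches controls this dependence.

## 5 NeSI-AC-Band

With set-dependent costs, winning a tournament does not imply near-optimality, and (A3) concerns only uniformly random opponents. We therefore need groups that look random to each member and are also close to other groups. We obtain them by translating all members of a random group together.

### 5.1 Creation of new configurations

Given a number of tests $M$, put $J=\lceil\log_2(1/\tilde\alpha)\rceil$ and $j_0=\min\{J,\lfloor\log_2(kM)\rfloor\}$. Fix a cell $D_0$ of depth $j_0$. Independently draw uniform *shifts* $z_1,\dots,z_{kM}\in[0,1]^d$, and a uniform *offset* $u_D\in D$ for each cell $D\subseteq D_0$ of depth at most $J$. Define

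$$\theta_{a,D}=\tau(z_a+u_D),\qquad\text{where }\tau(y)=2\operatorname{dist}(y,\mathbb Z)\text{ acts coordinatewise}.$$

The map $\tau$ is 2-Lipschitz and sends the uniform measure on the torus to that on $\Theta$. Random shifts are borrowed from numerical integration (Cranley & Patterson, 1976). The *candidates* are the $\theta_{a,D}$ with $D$ of depth $J$. For a set $I$ of $k$ indices and $a\in I$, let $S_a(I,D)$ be the limit value of $\theta_{a,D}$ in the group $\{\theta_{b,D}:b\in I\}$.

> **Algorithm 2: NeSI-AC-Band**
>
> **Input:** $\tilde\alpha$, $\epsilon$, $k$, number of epochs $E$, number of tests $M$.
>
> **For** each of $E$ independent epochs:
> 1. Create configurations as above. Draw $M$ independent uniform partitions of $\{1,\dots,kM\}$ into blocks of size $k$.
> 2. For each block $I$ and $a\in I$, estimate $S_a(I,D_0)$. For every other cell $D$, with parent $D'$, estimate $S_a(I,D)-S_a(I,D')$ by running both groups on the same instances.
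> 3. Add these estimates along the tree to estimate $S_a(I,D)$ at depth $J$.
> 4. Accept each candidate whose estimated gap is at most $3\epsilon/4$ in all $M$ of its groups.
>
> **Return** any accepted candidate, or an arbitrary configuration if there is none.

## 6 Shared Instances with Probabilistic Continuity

Our analysis needs only a second-moment condition.

**Definition 1 (Mean-square continuity).** Let $V>0$ and $0<p\le2$. Set-independent costs are *$(V,p)$-continuous* if, for all $x,y\in\Theta$,

$$\mathbb E\big[(c(i,x)-c(i,y))^2\big]\le V\|x-y\|^p.$$

Set-dependent costs are $(V,p)$-continuous if, for all groups $Q=\{x_1,\dots,x_k\}$ and $Q'=\{y_1,\dots,y_k\}$ and all $a$,

$$\mathbb E\big[(c_Q(i,x_a)-c_{Q'}(i,y_a))^2\big]\le V\max_b\|x_b-y_b\|^p\quad\text{and}\quad\operatorname{Var}c_Q(i,x_a)\le V.$$

Anonymous (2027) call a cost function $\gamma$-probabilistic Lipschitz-continuous if

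$$\mathbb P\big(|c(i,x)-c(i,y)|\le L\|x-y\|_2\big)\ge\min\{1,\gamma/\|x-y\|_2\}.\tag{1}$$

They leave the probability space implicit. We take the probability over $i\sim\mathcal P$, the source of randomness in the costs. Theorem 6(a) shows that a condition on the expected cost alone would give no worst-case gain.

**Proposition 2 (Probabilistic vs. mean-square continuity).**

*(a) Condition (1) implies $(dL^2,2)$-continuity.*

*(b) If costs lie in $[0,1]$ and $\mathbb P(|c(i,x)-c(i,y)|>L\|x-y\|)\le\|x-y\|/\gamma$ for all $x,y$, then they are $(L^2+1/\gamma,\,1)$-continuous.*

*Proof.* (a) Cut the segment from $x$ to $y$ into finitely many pieces of length at most $\gamma$. On each piece, the inequality in (1) holds almost surely. Adding up gives $|c(i,x)-c(i,y)|\le L\sqrt d\,\|x-y\|$ almost surely. (b) With $r=\|x-y\|\le1$, the second moment is at most $L^2r^2+r/\gamma$. ∎

Part (b) allows jumps at every scale, in the spirit of dispersion (Balcan et al., 2018), whereas (1) does not. For set-dependent costs in $[0,1]$, imposing (1) with the distance $r=\max_b\|x_b-y_b\|$ also gives $p=2$. Indeed, the squared difference is at most $L^2r^2$ for $r\le\gamma$ and at most $r^2/\gamma^2$ otherwise.

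## 7 Theoretical Guarantees

Unless stated otherwise, implicit constants depend only on $d$ and $p$. We begin with the main result, which is proved in Appendix A.

**Theorem 3 (Sufficient budget for NeSI-CSE).** *Let the costs be set-independent and satisfy (A1) and (A2). Let $v_j>0$ bound $\mathbb E[(c(i,x)-c(i,y))^2]$ for all $x,y$ in a common depth-$j$ cell. For $0\le j<H$, define*

$$\tilde v_j=v_j\Big(1+\frac6k\min\{2^j,1/\tilde\alpha\}\Big),\quad W=\sum_jv_j^{1/4},\quad\tilde W=\sum_j\tilde v_j^{1/4},\quad\omega_j=\frac{v_j^{1/4}}{2W}+\frac{\tilde v_j^{1/4}}{2\tilde W}.$$

*Set $t_j=0$ if $v_j\le(\omega_j\epsilon/2)^2$, and $t_j=\lceil64v_j/(\omega_j^3\epsilon^2)\rceil$ otherwise. Then Algorithm 1 returns an $\epsilon$-optimal configuration with probability at least $1-\delta$. It always uses at most $544g\tilde W^4/\epsilon^2$ runs and $544gW^4/\epsilon^2$ distinct instances.*

*In particular, for $(V,p)$-continuous costs with $d\ne p$, it needs $O(V\epsilon^{-2}\ln(1/\delta))$ distinct instances and a budget of*

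$$B=O\left(\frac{V\ln(1/\delta)}{\epsilon^2}\left(1+\frac1{k\,\tilde\alpha^{\,1-p/d}}\right)\right).\tag{2}$$

*For $d=p$, the same holds with $\ln^4(2/\tilde\alpha)$ in place of $1/\tilde\alpha^{1-p/d}$.*

Under (1) and for $d\ge3$, the term $\ln(1/\delta)/(k\tilde\alpha\epsilon^2)$ in the budget of LoRe-AC-Band is thus multiplied by $\tilde\alpha^{2/d}$. The factor counting rounds, assumption (A3), and the cap on the success probability all disappear. For $p=2$ the constant in (2) is $O(d^4)$.

The proof shows more generally that the output is within $\epsilon/2$ of any value reached by a proportion $\tilde\alpha$ of $\Theta$. Continuity therefore also removes the factor $(\ln\ln(1/\delta))^2$ of Gong & Sellke (2023).

**Categorical parameters.** Suppose there are also $K$ categorical settings, Definition 1 holds within each, and all cost differences have second moment at most $V$. List the settings, with repetitions, in $2^{\lceil\log_2K\rceil}$ equally likely slots, and let the first bisections separate the slots. This at most halves $\tilde\alpha$ and gives $v_j\le4V(2K)^{p/d}2^{-pj/d}$. The same proof yields (2) with an additional factor $K^{p/d}$.

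The next theorem covers set-dependent costs. Its proof is in Appendix B.

**Theorem 4 (Sufficient budget for NeSI-AC-Band).** *Let set-dependent costs satisfy (A1)–(A3) and be $(V,p)$-continuous, with $d>p$ and $\epsilon^2\le V$. Put $\Lambda=\ln(k/(\eta\tilde\alpha\delta))$. With the parameters and estimators of Appendix B, Algorithm 2 returns an $\epsilon$-optimal configuration with probability at least $1-\delta$ within a budget of*

$$B=O\left(\frac{V\Lambda^2\ln(1/\delta)}{\eta\,\epsilon^2}\left(\frac\Lambda\eta+\frac1{k\,\tilde\alpha^{\,1-p/d}}\right)\right).$$

For fixed $\psi$, this is (2) up to logarithmic factors, including the speedup by $k$.

The lower bounds below apply to every adaptive randomized configurator that succeeds with probability $1-\delta$ on the stated class. They are proved in Appendix C.

**Theorem 5 (Necessary budget).** *Let $\tilde\alpha\le4^{-d}$ and $\epsilon^2\le V\tilde\alpha^{p/d}/4096$. Consider $(V,p)$-continuous costs satisfying (A1) and (A2).*

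*(a) For set-independent costs, $\Omega(V\epsilon^{-2}\ln(1/\delta))$ distinct instances and a budget of the order in (2) are necessary. For $p=2$, this holds already for bounded costs satisfying (1) with $L=\sqrt V/2$ and every $\gamma$.*

*(b) Suppose also that $\tilde\alpha^{p/(2d)}\le1/(8\pi k)$. For set-dependent costs satisfying (A3) with $\psi(M)=(5/6)^M$, a budget of $\Omega\big(V\ln(1/\delta)/(k\tilde\alpha^{1-p/d}\epsilon^2)\big)$ is necessary.*

The restriction on $\epsilon$ loses nothing essential in (a). Since $|f(x)-f(y)|\le\sqrt V\|x-y\|^{p/2}$, assumption (A2) holds automatically with $\tilde\alpha=(\epsilon^2/4V)^{d/p}$ whenever $\epsilon^2\le V$. Up to constants, the restriction excludes only values of $\tilde\alpha$ for which (A2) says nothing.

**Theorem 6 (Both ingredients are necessary).** *Let $\tilde\alpha\le4^{-d}$ and $\epsilon\le\tilde\alpha^{1/d}/32$. For set-independent costs under (A1) and (A2), a budget of $\Omega\big(\ln(1/\delta)/(k\tilde\alpha\epsilon^2)\big)$ is necessary in each of the following settings.*

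*(a) Costs lie in $[0,1]$, and only their mean $f$ is required to be 1-Lipschitz.*

*(b) Every $c(i,\cdot)$ is 1-Lipschitz, but each member of each run receives its own new instance.*

Finally, local sampling around the incumbent gives a further gain when the landscape has a single peak. We use restarts of the kind familiar from strongly convex optimization (Hazan & Kale, 2014), without needing convexity. The proof is in Appendix D.

**Corollary 7 (Local sampling).** *Let set-independent costs satisfy (A1) and be $(V,p)$-continuous. Suppose that, for some $\theta^*$, $\kappa>p/2$ and $0<\lambda_1\le\lambda_2$,*

$$\lambda_1\|\theta-\theta^*\|^\kappa\le f(\theta^*)-f(\theta)\le\lambda_2\|\theta-\theta^*\|^\kappa\quad\text{for all }\theta.$$

*Then for $\epsilon\le1$ a budget of $O(\epsilon^{-(2-p/\kappa)}\ln(1/\delta))$ suffices, where the constant also depends on $V,\kappa,\lambda_1,\lambda_2$.*

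## 8 Comparison with Baselines

Our comparison is theoretical. The table gives worst-case budgets for Lipschitz costs and $d\ge3$, with $k$ and $\delta$ fixed and logarithms omitted.

| Approach | General $\tilde\alpha$ | $\tilde\alpha\asymp\epsilon^{d/2}$ | $\tilde\alpha\asymp\epsilon^d$ |
|---|---|---|---|
| AC-Band, LoRe-AC-Band | $\tilde\alpha^{-1}\epsilon^{-2}$ | $\epsilon^{-d/2-2}$ | $\epsilon^{-d-2}$ |
| Independent evaluations (lower bound) | $\tilde\alpha^{-1}\epsilon^{-2}$ | $\epsilon^{-d/2-2}$ | $\epsilon^{-d-2}$ |
| Multilevel approximation of $f$ | $\epsilon^{-d}$ | $\epsilon^{-d}$ | $\epsilon^{-d}$ |
| **NeSI (optimal)** | $\tilde\alpha^{-1+2/d}\epsilon^{-2}$ | $\epsilon^{-d/2-1}$ | $\epsilon^{-d}$ |

The bound for LoRe-AC-Band also permits statistics other than the mean and becomes smaller when gaps are large. Our improvement concerns the worst case for means over i.i.d. instances, and our algorithms take $V$ and $p$ as inputs.

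## 9 Conclusion

Comparing neighbors on shared instances lowers the exponent of $1/\tilde\alpha$ in the AC budget from $1$ to $1-p/d$ for $d>p$, and no configurator can lower it further. For set-independent costs with $d\ne p$, our bounds match up to constants depending on $d$ and $p$. Logarithmic gaps remain for $d=p$ and for set-dependent costs, where the optimal dependence on $\eta$ is also open.

## A Proof of Theorem 3

Throughout the appendices, $\beta=p/d$. Put $\epsilon_j=\omega_j\epsilon/2$. Since $\sum_j\omega_j=1$, we have $\sum_j\epsilon_j=\epsilon/2$.

**Good leaves.** Call an initial champion *good* if it is $\epsilon/2$-optimal. The number $G$ of good champions is a sum of independent indicators with mean at least $2^H\tilde\alpha\ge g$. By Chernoff's bound, $G\ge2^{H-1}\tilde\alpha$ except with probability $e^{-g/8}\le\delta/2$. Condition on initial champions for which this holds.

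Let $w_C$ be the fraction of the good champions that lie in the cell $C$. These weights sum to one at each depth. A depth-$j$ cell contains $2^{H-j}$ initial champions, so

$$w_C\le\min\{1,2^{1-j}/\tilde\alpha\}\le2b_j/g.\tag{3}$$

**Upsets.** For $C$ of depth $j<H$, let $F_C$ indicate an *upset*: the winner's mean is more than $\epsilon_j$ below the loser's. Put $Z=\sum_Cw_CF_C$, summing over all depths. This is the average, over the good leaves, of the number of upsets on the path to the root.

If $Z<1$, some good leaf has no upset on its path. Along that path, the mean of the current cell's champion falls by at most $\epsilon_j$ at depth $j$, whether or not the champion changes. The output is then $\epsilon$-optimal. It remains to show that $\mathbb P(Z\ge1)\le\delta/2$.

**One round.** Condition on all rounds preceding depth $j$, which fixes the contestants. If $t_j=0$, the two means in any match differ by at most $\sqrt{v_j}\le\epsilon_j$, so there is no upset.

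Otherwise, let $R_{C,a}$ indicate that batch $a$, if picked by match $C$, would vote for a contestant that is worse by more than $\epsilon_j$. By Chebyshev's inequality,

$$\mathbb E R_{C,a}\le\frac{v_j}{t_j\epsilon_j^2}\le\frac{\omega_j}{16}.$$

In the rest of this step, $C$ ranges over depth $j$. The variables $Y_a=\sum_Cw_CR_{C,a}$, for $a=1,\dots,g$, are independent, lie in $[0,1]$, and have mean at most $\omega_j/16$.

Let $N_C$ count the picks $a$ of match $C$ with $R_{C,a}=1$. An upset needs at least half of the votes, so $F_C\le2N_C/b_j$. Given the batches, all picks are independent, and $gw_C/(2b_j)\le1$ by (3). Using $e^x\le1+2x$ on $[0,1]$,

$$\mathbb E\Big[\exp\Big(\frac g4\sum_Cw_CF_C\Big)\,\Big|\,\text{batches}\Big]\le\prod_C\Big(1+\frac{gw_C}{b_j}\cdot\frac1g\sum_aR_{C,a}\Big)^{b_j}\le\exp\Big(\sum_aY_a\Big).$$

Averaging over the batches and using the same inequality bounds this by $(1+\omega_j/8)^g\le e^{g\omega_j/8}$.

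**All rounds.** The tower property gives $\mathbb Ee^{gZ/4}\le e^{g/8}$. By Markov's inequality, $\mathbb P(Z\ge1)\le e^{-g/8}\le\delta/2$.

**Budget.** For $j<H$ we have $2^j<g/\tilde\alpha$, and hence $2^jb_j\le2g\min\{2^j,1/\tilde\alpha\}$. Each batch has at most one incomplete group, and $\lfloor k/2\rfloor\ge k/3$. The round at depth $j$ therefore uses at most

$$t_j\big(g+3\cdot2^jb_j/k\big)\le g\,t_j\,\tilde v_j/v_j$$

runs, and it draws $gt_j$ instances. If $t_j\neq0$, the quantity rounded up in its definition exceeds 16, so $t_j\le68v_j/(\omega_j^3\epsilon^2)$. The definition of $\omega_j$ gives $\sum_j\tilde v_j/\omega_j^3\le8\tilde W^4$ and $\sum_jv_j/\omega_j^3\le8W^4$. Both general bounds follow.

For $(V,p)$-continuous costs, we may take $v_j=4V2^{-\beta j}\ge V2^{-p\lfloor j/d\rfloor}$. Then $W=O(V^{1/4})$ and

$$\tilde W\le W+(24V/k)^{1/4}\sum_{j\ge0}\big(2^{-\beta j}\min\{2^j,1/\tilde\alpha\}\big)^{1/4}.$$

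Splitting at $2^j=1/\tilde\alpha$ gives two geometric series. Their sum is $O(\tilde\alpha^{-(1-\beta)/4})$ for $\beta<1$, $O(1)$ for $\beta>1$, and $O(\ln(2/\tilde\alpha))$ for $\beta=1$. For $\beta\ne1$, the constants are at most a universal multiple of $1/\beta+1/|1-\beta|$. ∎

## B Proof of Theorem 4

Take $E=\lceil3\ln(3/\delta)\rceil$. Let $M$ be the least positive integer with

$$E\,(kM+4/\tilde\alpha)\,e^{-\eta M/2}\le\delta/3,$$

so that $M=O(\Lambda/\eta)$. Each epoch has $kM2^{J-j_0}\le kM+4/\tilde\alpha$ candidates. The members of every group are almost surely distinct.

**A good candidate exists.** By (A2), there is a subset $\Gamma$ of the torus with volume exactly $2^{-J}$ that $\tau$ maps to $\epsilon/2$-optimal configurations. In one epoch, let $X$ count the pairs $(a,D)$, with $D$ of depth $J$, such that $z_a+u_D\in\Gamma$. Then $\mathbb EX=kM2^{-j_0}\ge1$.

Given the offsets, indicators with different $a$ are independent, each with mean $2^{-J}$. Given $z_a$ and $u_D$, the expected number of other depth-$J$ cells $\tilde D$ with $z_a+u_{\tilde D}\in\Gamma$ is at most $2^J\operatorname{vol}(\Gamma)=1$. Hence $\mathbb EX^2\le(\mathbb EX)^2+2\mathbb EX$, and

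$$\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge1/3.$$

So some epoch contains an $\epsilon/2$-optimal candidate, except with probability $(2/3)^E\le\delta/3$.

**Bad candidates are exposed.** Fix $(a,D)$, condition on $z_a$ and the offsets, and suppose that $\theta_{a,D}$ is not $\epsilon$-optimal. The $kM-1$ configurations $\theta_{b,D}$ with $b\ne a$ are independent and uniform. Let $U$ be the fraction of their $(k-1)$-subsets that expose $\theta_{a,D}$. The $M$ partitions select independent uniform subsets, so none exposes it with probability $\mathbb E(1-U)^M\le\mathbb Ee^{-MU}$.

We use Hoeffding's (1963) averaging argument. Since $kM-1\ge M(k-1)$, each ordering of the other indices yields $M$ disjoint consecutive subsets of size $k-1$. The number of these that expose $\theta_{a,D}$ is binomial with success probability at least $\eta$. Its average over all orderings is $MU$. By Jensen's inequality,

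$$\mathbb Ee^{-MU}\le\big(1-\eta(1-e^{-1})\big)^M\le e^{-\eta M/2}.$$

By a union bound and the choice of $M$, every candidate that is not $\epsilon$-optimal is exposed by one of its groups, except with probability $\delta/3$.

**Estimates are accurate.** We use the standard median-of-means estimator. For variance at most $\sigma^2$, take the median of $\lceil8\ln(1/\delta')\rceil$ independent means of $\lceil4\sigma^2/\xi^2\rceil$ samples each. By the inequalities of Chebyshev and Hoeffding, its error exceeds $\xi$ with probability at most $\delta'$.

There are at most $EM^2k2^{J+1}$ quantities to estimate. Let $\delta'$ be $\delta/3$ divided by this number, so that $\ln(1/\delta')=O(\Lambda)$. At the root $D_0$, use $\sigma^2=V$ and $\xi=\epsilon/16$.

For $D$ of depth $j>j_0$, both $u_D$ and $u_{D'}$ lie in the parent $D'$. Corresponding members of the two groups are therefore within distance $2\cdot2^{-\lfloor(j-1)/d\rfloor}\le4\cdot2^{-j/d}$. Their cost difference has second moment at most $\sigma_j^2=16V2^{-\beta j}$. Use the tolerance

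$$\xi_j=\frac\epsilon{16}(1-\varrho)\varrho^{J-j},\qquad\varrho=2^{-(1-\beta)/4}.$$

If $\sigma_j\le\xi_j$, estimate the difference by zero, which meets the tolerance without any run.

Except with probability $\delta/3$, all estimates meet their tolerances. Each telescoping sum then has error at most $\epsilon/8$, and each estimated gap has error at most $\epsilon/4$. Every $\epsilon/2$-optimal candidate is accepted, and every exposed candidate is rejected. Together, the three steps prove correctness.

**Budget.** One run supplies a sample for all $k$ members. For one block, the root costs $O(\Lambda V/\epsilon^2)$ runs. If $j_0<J$, then $2^{j_0}>kM/2$, and the other cells cost

$$O\Big(\Lambda\sum_{j=j_0+1}^J2^{j-j_0}\frac{\sigma_j^2}{\xi_j^2}\Big)=O\Big(\frac{\Lambda V\,2^{(1-\beta)J}}{\epsilon^2\,kM}\sum_{j\le J}2^{-(1-\beta)(J-j)/2}\Big)=O\Big(\frac{\Lambda V}{\epsilon^2\,kM\,\tilde\alpha^{1-\beta}}\Big).$$

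Multiplying by the $EM^2$ blocks gives the claim. ∎

## C Proofs of Theorems 5 and 6

**Construction.** For Theorem 5, rescale so that $V=4$, which gives $\epsilon\le\tilde\alpha^{\beta/2}/32$. Let $q$ be an integer with

$$2\le q\le q^*:=\lfloor\tilde\alpha^{-1/d}/2\rfloor,$$

and note that $q^*\ge\tilde\alpha^{-1/d}/4$. Partition $\Theta$ into $N=q^d$ cubes $C_1,\dots,C_N$ of side $\rho=1/q$. Put

$$\phi_l(\theta)=\min\Big\{1,\frac4\rho\operatorname{dist}(\theta,\mathbb R^d\setminus C_l)\Big\},\qquad h=\frac{\rho^{p/2}}4,\qquad\zeta=\frac{2\epsilon}h\le\frac14.$$

An instance consists of independent bits $X_1,\dots,X_N$, and

$$c(i,\theta)=h\sum_lX_l\phi_l(\theta)=h\max_lX_l\phi_l(\theta).$$

This function is $(4h/\rho)$-Lipschitz with values in $[0,h]$. At distance $r$, it therefore changes by at most $\rho^{p/2}\min\{1,r/\rho\}\le r^{p/2}$. So the costs are $(4,p)$-continuous, and for $p=2$ they satisfy (1) with $L=1$.

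Under $\mathcal P_0$, all bits are fair. Under $\mathcal P_l$, bit $l$ has mean $1/2+\zeta$ instead. The maximum of $f$ is then $h/2+2\epsilon$, attained on a set of volume $(\rho/2)^d\ge\tilde\alpha$. Outside $C_l$ we have $f\le h/2$. Thus (A2) holds, and every $\epsilon$-optimal configuration lies in $C_l$.

**Change of measure.** We follow the standard argument of Kaufmann et al. (2016). Whenever a configuration in $C_l$ is run on an instance, reveal that instance's bit $X_l$. This only helps the configurator. Let $T_l$ count the distinct instances whose bit $l$ is revealed. Then $\sum_lT_l\le kB$, and each $T_l$ is at most the number of distinct instances used.

Write $\mathrm{kl}$ for the binary relative entropy. By the chain rule, the relative entropy of the transcript under $\mathcal P_0$ with respect to that under $\mathcal P_l$ is

$$\mathbb E_0[T_l]\,\mathrm{kl}(\tfrac12,\tfrac12+\zeta)\le4\zeta^2\,\mathbb E_0[T_l].$$

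For at least $N-1\ge N/2$ indices $l$, the output lies outside $C_l$ with probability at least $1/2$ under $\mathcal P_0$. Under $\mathcal P_l$ this probability is at most $\delta$. For these indices, data processing gives

$$4\zeta^2\,\mathbb E_0[T_l]\ge\mathrm{kl}(\tfrac12,\delta)\ge\tfrac12\ln\tfrac1{4\delta}\ge\tfrac16\ln\tfrac1\delta.\tag{4}$$

**Theorem 5(a).** We have $4\zeta^2=256\epsilon^2q^p$. With $q=2$, (4) shows that the number of distinct instances, and hence $B$, is $\Omega(\epsilon^{-2}\ln(1/\delta))$. This suffices when $d\le p$. For $d>p$, take $q=q^*$ and sum (4) over $l$ to get

$$kB\ge\frac{q^{d-p}\ln(1/\delta)}{3072\,\epsilon^2}=\Omega\Big(\frac{\ln(1/\delta)}{\tilde\alpha^{1-\beta}\epsilon^2}\Big).\tag{5}$$

The larger of the two bounds has the order of (2).

**Theorem 5(b).** Take $q=q^*$, so that $h\le\tilde\alpha^{\beta/2}\le1/(8\pi k)$. With $\theta^{(1)}$ denoting the first coordinate, define

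$$\chi(\theta,Q)=\operatorname{clip}_{[0,1]}\Big(2\sum_{y\in Q}\sin2\pi\big(y^{(1)}-\theta^{(1)}\big)\Big),\qquad c_Q(i,\theta)=\big(c(i,\theta)-h/2-2\epsilon\big)\chi(\theta,Q).$$

The first factor of $c_Q$ has absolute value at most $h$. Moving every member by at most $r\le1$ changes $\chi$ by at most $8\pi kr$. It therefore changes $c_Q$ by at most $r^{p/2}+8\pi khr\le2r^{p/2}$, so the costs are $(4,p)$-continuous.

By antisymmetry, the unclipped values sum to zero over $\theta\in Q$. Some member thus has $\chi=0$, and under $\mathcal P_l$ the largest limit value in every group is zero. The gap of $\theta$ in $Q$ is then $(\max f-f(\theta))\chi(\theta,Q)$.

In a random group, the first opponent contributes at least 1 to the unclipped value with probability $1/3$. Independently, the other opponents contribute a nonnegative total with probability at least $1/2$. So $\chi=1$ with probability at least $1/6$. Hence the $\epsilon$-optimal and $\epsilon/2$-optimal sets are unchanged, and (A3) holds with $\psi(M)=(5/6)^M$. The revealed bits still determine all observations, so (5) applies.

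**Theorem 6(a).** Take $q=q^*$, $\zeta=2\epsilon$, and $c(i,\theta)=\frac12+\sum_l(X_l-\frac12)\phi_l(\theta)\in[0,1]$. Under $\mathcal P_l$, the mean $f=\frac12+2\epsilon\phi_l$ has Lipschitz constant $8\epsilon/\rho\le1$. As before, (A2) holds and all $\epsilon$-optimal configurations lie in $C_l$. Summing (4) gives $kB=\Omega(N\epsilon^{-2}\ln(1/\delta))$, and $N\ge4^{-d}/\tilde\alpha$.

**Theorem 6(b).** Use the original construction with $p=2$ and $q=q^*$. Add to $c(i,\cdot)$ an independent standard Gaussian variable that depends only on $i$. This preserves the Lipschitz constant and the mean. Do not reveal any bits, and let $T_l$ count the evaluations in $C_l$, so that again $\sum_lT_l\le kB$.

An evaluation at $\theta\in C_l$ is a mixture of $\mathcal N(0,1)$ and $\mathcal N(h\phi_l(\theta),1)$, with densities $\varphi_0$ and $\varphi_1$. Its densities under $\mathcal P_0$ and $\mathcal P_l$ differ by $\zeta(\varphi_1-\varphi_0)$, and the density under $\mathcal P_l$ is at least $\varphi_0/4$. Since relative entropy is at most the $\chi^2$-divergence, each such evaluation contributes at most

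$$4\zeta^2\int\frac{(\varphi_1-\varphi_0)^2}{\varphi_0}\le4\zeta^2\big(e^{h^2}-1\big)\le8\zeta^2h^2=32\epsilon^2.$$

Thus (4) holds with $32\epsilon^2$ in place of $4\zeta^2$. Summing over $l$ completes the proof. ∎

## D Proof of Corollary 7

Let $r_e=2^{-e}$ and $\epsilon_e=\lambda_1(r_e/4)^\kappa$, and let $E\ge0$ be minimal with $\epsilon_E\le\epsilon$. Epoch $e=0,\dots,E$ starts with a cube of side $r_e$ containing $\theta^*$, initially $\Theta$.

After rescaling this cube to unit size, the costs are $(Vr_e^p,p)$-continuous. By the upper growth bound, a proportion at least $4^{-d}(\lambda_1/2\lambda_2)^{d/\kappa}$ of it is $\epsilon_e/2$-optimal. Run Algorithm 1 on the cube with accuracy $\epsilon_e$ and failure probability $\delta2^{e-E-1}$.

On success, the lower growth bound places $\theta^*$ within $r_e/4$ of the output. Choose the next cube inside $\Theta$, with side $r_e/2$, to contain all points of $\Theta$ within that distance. The failure probabilities sum to less than $\delta$, and if no epoch fails the last output is $\epsilon$-optimal. By Theorem 3 and $2\kappa>p$, the total budget is

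$$O\Big(\sum_{e=0}^E2^{(2\kappa-p)e}\big(\ln(1/\delta)+E-e+1\big)\Big)=O\big(\epsilon^{-(2-p/\kappa)}\ln(1/\delta)\big).\qquad∎$$
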